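\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=32mm]{geometry}
\usepackage[T1]{fontenc}
\makeatletter
\renewcommand\@biblabel[1]{}
\makeatother
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\HH}{\mathbb H}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{\large Concentration and Blow-up of the Optimal Heat Flux on a Smooth Interface in Simultaneous Distributed-Boundary Control Problems with Small Costs}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Poisson equation with a Dirichlet condition, or a Robin condition with coefficient $\alpha$, on a portion $\Gamma_1$ of the boundary. It is controlled simultaneously by a source $g$ and by a heat flux $q\geq0$ on the remaining portion $\Gamma_2$, with quadratic costs of weights $M_1$ and $M_2$. We ask how the two controls divide the work when they become cheap. The boundary and the interface $\Sigma$ between its portions are smooth, and the target $z_d$ and the boundary temperature $b$ are of class $C^2$. We prove an $L^1$ asymptotic formula for the optimal flux as $M_1\to0$, uniform in $\alpha$, whose error tends to zero whenever $M_2\geq cM_1$. If $M_1^{3/4}/M_2\to\tau\in(0,\infty)$, the boundary control supplies the fraction $\tau/(\tau+\sqrt2)$ of the outgoing flux of the target. In the Dirichlet case it also creates a heat sink concentrated on $\Sigma$ wherever $b\neq z_d$, for either sign of $b-z_d$. When this sink is present, the Robin fluxes approximate the Dirichlet ones in $L^1$ if and only if $\alpha M_1^{1/4}\to\infty$. If $M_1=M_2=M\to0$ and $b>z_d$ somewhere on $\Sigma$, the total optimal flux of the Dirichlet problem blows up with the exact order $M^{-1/24}$, although it converges for every fixed finite $\alpha$.
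\end{abstract}

\textbf{keywords:} Simultaneous optimal control, mixed boundary conditions, cheap control, boundary layers, concentration, Wiener--Hopf factorization.

\section{\large Introduction}

Let $\Omega\subset\mathbb R^n$, $n\geq2$, be a bounded domain with $C^\infty$ boundary $\Gamma=\Gamma_1\cup\Sigma\cup\Gamma_2$. The portions $\Gamma_1,\Gamma_2$ are disjoint, nonempty and relatively open. Their common boundary $\Sigma$ is a compact $C^\infty$ manifold of dimension $n-2$ (a finite set if $n=2$). For $\alpha\in(0,\infty]$, the temperature $u=u_{(\alpha,g,q)}\in H^1(\Omega)$ is the weak solution of
\begin{equation}\label{state}
-\Delta u=g\ \text{ in }\Omega,\qquad -\partial_nu=\alpha(u-b)\ \text{ on }\Gamma_1,\qquad -\partial_nu=q\ \text{ on }\Gamma_2 .
\end{equation}
For $\alpha=\infty$ the condition on $\Gamma_1$ means $u=b$. Given $M_1,M_2>0$ and a target $z_d$, the simultaneous distributed-boundary control problem is to minimize
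\begin{equation}\label{cost}
J_\alpha(g,q)=\frac12\|u_{(\alpha,g,q)}-z_d\|^2_{L^2(\Omega)}+\frac{M_1}2\|g\|^2_{L^2(\Omega)}+\frac{M_2}2\|q\|^2_{L^2(\Gamma_2)}
\end{equation}
over $g\in L^2(\Omega)$ and $q\in L^2(\Gamma_2)$ with $q\geq0$. We assume throughout that $b,z_d\in C^2(\overline\Omega)$, and we write $a^\pm=\max(\pm a,0)$.

By Theorems 2.1 and 2.2 of Gariboldi and Tarzia (2015), there is a unique minimizer $(g_\alpha,q_\alpha)$. Their optimality condition amounts to
\begin{equation}\label{opt}
g_\alpha=-p_\alpha/M_1\ \text{ in }\Omega,\qquad q_\alpha=p_\alpha^+/M_2\ \text{ on }\Gamma_2 .
\end{equation}
Here $u_\alpha$ is the optimal state, and the adjoint state $p_\alpha$ solves (\ref{state}) with $(g,b,q)$ replaced by $(u_\alpha-z_d,0,0)$. They also prove that $(g_\alpha,q_\alpha)\to(g_\infty,q_\infty)$ in $L^2(\Omega)\times L^2(\Gamma_2)$ when $\alpha\to\infty$ with $M_1,M_2$ fixed.

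A source placed in a thin layer along $\Gamma_2$ acts like a flux, so the two controls compete. Which of them does the work when both are cheap? To state the answer we put
\[
\varepsilon=M_1^{1/4},\qquad \tau=\frac{M_1^{3/4}}{M_2},\qquad \beta=\alpha M_1^{1/4},\qquad \theta=\frac{\tau}{\tau+\sqrt2},\qquad d=b-z_d,\qquad q_d=-\partial_nz_d .
\]
Fix a tubular neighborhood of $\Sigma$ in $\Gamma$. In it, let $t$ be the signed geodesic distance to $\Sigma$, positive in $\Gamma_2$. We shall show that $q_\alpha$ is approximated by
\begin{equation}\label{qstar}
q_\alpha^*=\theta\,q_d^++\frac1\varepsilon\Big(d^+F_+(t/\varepsilon)+d^-F_-(t/\varepsilon)\Big),
\end{equation}
where the second term is omitted outside the neighborhood. The profiles $F_\pm\geq0$ depend only on $(\tau,\beta)$, and we denote their integrals over $(0,\infty)$ by $m_\pm(\tau,\beta)$.

Later work on (\ref{cost}) includes explicit solutions for constant controls in Bollati, Gariboldi and Tarzia (2020), and numerical analysis in Bollo, Gariboldi and Tarzia (2023). The limits studied there keep $M_1,M_2$ fixed. For the state equation alone, the effect of the interface as $\alpha\to\infty$ is described in Costabel and Dauge (1996) and Gravina and Leoni (2019). The study of cheap controls as singular perturbations goes back to Lions (1973); see Danilin (2020) for flux controls with small parameters in the state equation. For a single distributed control with a Dirichlet condition on all of $\Gamma$, Neum\"uller and Steinbach (2021) and Langer, L\"oscher, Steinbach and Yang (2022) bound the error of the state by powers of the length $M_1^{1/4}$. We know of no earlier result on the division of the work between the two controls, or on concentration of the flux on $\Sigma$.

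Section 2 contains a weighted estimate for the optimality system, uniform in $\beta$ and explicit in $\tau$, and the construction of the profiles. Exponential localization of optimality systems has been studied in other settings by G\"ottlich, Schaller and Worthmann (2025). Combining the state and the adjoint state into a complex unknown is also a known device, see Benamou (1996). We find that both $m_+$ and $m_-$ are positive when $\tau,\beta>0$. Thus it is optimal to extract heat next to $\Sigma$ even where $\Gamma_1$ is colder than the target.

In Section 3 we prove that $m_+(\tau,\infty)$ has the exact order $\tau^{1/6}$ for large $\tau$, while $m_-(\tau,\infty)$ stays bounded. The tools are the classical Wiener--Hopf factorization, see Noble (1958), and a translation identity in the spirit of the $J$-integral of Rice (1968).

In Section 4 we prove the main estimate: for small $M_1$, all $M_2>0$ and all $\alpha\in(0,\infty]$,
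\[
\|q_\alpha-q^*_\alpha\|_{L^1(\Gamma_2)}\leq C\,\tau(1+\tau)^{-1/6}\,\varepsilon\log(1/\varepsilon).
\]
The right side tends to zero with $M_1$ if $M_2\geq cM_1$. We deduce the limit of the flux in the critical regime $M_2\sim M_1^{3/4}$, the exact condition for the validity of the Robin approximation in that regime, and the behavior for $M_1=M_2\to0$. In particular, if $b>z_d$ somewhere on $\Sigma$, then for each finite $\alpha$ the distance $\|q_\alpha-q_\infty\|_{L^1(\Gamma_2)}$ tends to infinity as $M_1=M_2\to0$.

Unless otherwise indicated, the positive constants $c,C$ depend only on $\Omega,\Gamma_1,b,z_d$. We write $X\asymp Y$ for $cY\leq X\leq CY$, and we set
\[
\mu=e^{-i\pi/4},\qquad \kappa=\tau(1+\tau)^{-1/2},\qquad \omega=\kappa(1+\tau)^{1/3}=\tau(1+\tau)^{-1/6}.
\]

\section{\large Existence and Uniqueness of the Interface Profiles}

\subsection{The Rescaled Optimality System}

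Let $D$ be either $\Omega/\varepsilon$ with $0<\varepsilon\leq1$ and $S_i=\Gamma_i/\varepsilon$, or the half-plane $\HH=\{y\in\mathbb R^2:y_2>0\}$ with $S_1=(-\infty,0)\times\{0\}$ and $S_2=(0,\infty)\times\{0\}$. For $\tau\geq0$ and $\beta\in[0,\infty]$ we consider
\begin{equation}\label{sys}
\begin{aligned}
-\Delta w+v&=f_1,& -\Delta v-w&=f_2&&\text{in }D,\\
\partial_nw+\tau v^+&=h,& \partial_nv&=0&&\text{on }S_2,\\
\partial_nw+\beta(w-w_0)&=h,&\qquad \partial_nv+\beta v&=0&&\text{on }S_1 .
\end{aligned}
\end{equation}
Solutions are weak. If $\beta=\infty$, the last line means $w=w_0$ and $v=0$; test functions then vanish on $S_1$, and the terms containing $\beta$ are dropped. The datum $w_0$ is a function on $D$, but only its trace on $S_1$ enters the problem. We require that $w,v,w_0$ and their gradients lie in $L^2(D,e^{-\lambda|y|}dy)$ for every $\lambda>0$. For $\Phi=w+iv$ the first line reads $-\Delta\Phi+\mu^2\Phi=f_1+if_2$.

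By (\ref{opt}), the functions $w(y)=(u_\alpha-z_d)(\varepsilon y)$ and $v(y)=\varepsilon^{-2}p_\alpha(\varepsilon y)$ solve (\ref{sys}) in $\Omega/\varepsilon$, and
\begin{equation}\label{data}
f_1=\varepsilon^2(\Delta z_d)(\varepsilon y),\quad f_2=0,\quad h=\varepsilon q_d(\varepsilon y),\quad w_0=d(\varepsilon y),\quad \tau v^+|_{S_2}=\varepsilon q_\alpha(\varepsilon y).
\end{equation}

We need weights with zero normal derivative. Near $\Gamma$, let $r$ be the distance to $\Gamma$ and $\Pi$ the nearest point projection. Extend both smoothly to $\overline\Omega$, with $r>0$ in $\Omega$. We use the same letters for the rescaled maps $r(\varepsilon y)/\varepsilon$ and $\Pi(\varepsilon y)/\varepsilon$. In $\HH$ we take $r=y_2$ and $\Pi=(y_1,0)$. For $y_0\in\partial D$ put
\[
\rho=\big(1+|\Pi-y_0|^2+r^2\big)^{1/2},\qquad \psi=e^{-\delta\rho}\quad(0\leq\delta\leq1).
\]
The maps $r,\Pi$ have uniformly bounded first and second derivatives, and $|y-\Pi(y)|\leq Cr(y)$. Hence
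\begin{equation}\label{rho}
\rho\asymp1+|y-y_0|,\qquad |\nabla\rho|+|\Delta\rho|\leq C,\qquad \partial_n\rho=0,\qquad |\nabla\psi|+|\Delta\psi|\leq C\delta\psi .
\end{equation}
Let $\|\cdot\|_\psi$ and $|\cdot|_\psi$ be the $L^2$ norms with weight $\psi$ on $D$ and on $\partial D$. The trace inequality for $W^{1,1}(D)$ is uniform in $\varepsilon\leq1$. Applied to $\psi\varphi^2$, it gives
\begin{equation}\label{trace}
|\varphi|_\psi^2\leq C\|\varphi\|_\psi\big(\|\varphi\|_\psi+\|\nabla\varphi\|_\psi\big).
\end{equation}

\begin{lem}\label{stab}
There exist $\delta_0>0$ and $C$, independent of $\varepsilon,\tau,\beta,y_0$, with the following property. Let $(w',v')$ and $(w'',v'')$ solve (\ref{sys}) with the same $\tau,\beta$. Denote by $w,v,f_1,f_2,h,w_0$ the differences of the solutions and of their data, and put
\[
j=\tau\big((v')^+-(v'')^+\big)\mathbf 1_{S_2},\qquad N=\|f_1\|_\psi+\|f_2\|_\psi+|h|_\psi+\|w_0\|_\psi+\|\nabla w_0\|_\psi .
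\]
Then for $0<\delta\leq\delta_0$, and also for $\delta=0$ if $D$ is bounded,
\[
\|w\|_\psi+\|v\|_\psi+\|\nabla v\|_\psi\leq CN,\qquad \|\nabla w\|_\psi\leq C(1+\tau)^{1/3}N,\qquad |j|_\psi\leq C\kappa N .
\]
\end{lem}

\begin{proof}
With $z=w-w_0$, the weak equations are
\begin{align}
\int_D(\nabla z\cdot\nabla\varphi+v\varphi)+\beta\int_{S_1}z\varphi+\int_{S_2}j\varphi&=\int_D(f_1\varphi-\nabla w_0\cdot\nabla\varphi)+\int_{\partial D}h\varphi,\label{wa}\\
\int_D(\nabla v\cdot\nabla\varphi-z\varphi)+\beta\int_{S_1}v\varphi&=\int_D(f_2+w_0)\varphi .\label{wb}
\end{align}
The test functions $\psi v$ and $\psi z$ are admissible, by truncation if $D=\HH$. Let $A^2=\|z\|_\psi^2+\|v\|_\psi^2$ and $B=\|\nabla v\|_\psi$. The choice $\varphi=\psi v$ in (\ref{wb}) gives $B^2\leq CAB+A^2+NA$, so $B\leq C(A+N)$.

Now take $\varphi=\psi v$ in (\ref{wa}) and $\varphi=\psi z$ in (\ref{wb}), and subtract. The terms with $\beta$ and with $\psi\nabla z\cdot\nabla v$ cancel, and we obtain
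\[
A^2+\int_{S_2}\psi jv\leq\int_D\nabla\psi\cdot(z\nabla v-v\nabla z)+CN(A+B).
\]
Since $\partial_n\psi=0$, the integral on the right equals $\int_Dz\,(2\nabla\psi\cdot\nabla v+v\Delta\psi)$, which is at most $C\delta A(A+B)$. As $jv\geq0$, for small $\delta_0$ we conclude that
\[
A^2+B^2+\int_{S_2}\psi jv\leq CN^2 .
\]
The pointwise inequalities $j^2\leq\tau jv$ and $|j|\leq\tau|v|$, with (\ref{trace}), give $|j|_\psi\leq C\min(\sqrt\tau,\tau)N\leq C\kappa N$.

Finally let $G=N+\|\nabla z\|_\psi$. Taking $\varphi=\psi z$ in (\ref{wa}) and using (\ref{trace}), we find $G^2\leq CNG+C\sqrt\tau N^{3/2}G^{1/2}$. Therefore $G\leq C(1+\tau)^{1/3}N$.
\end{proof}

\subsection{The Problem in the Half-Plane}

For a sign $s=\pm$, identified with $\pm1$, a \emph{profile} is a solution $\Phi_s=w+iv$ of (\ref{sys}) in $\HH$ with $f_1=f_2=h=0$ and $w_0\equiv s$. We define
\[
F_s(t)=\tau v^+(t,0)\quad(t>0),\qquad m_s(\tau,\beta)=\int_0^\infty F_s(t)\,dt .
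\]
The positivity of $m_s$ will come from the following oscillation property.

\begin{lem}\label{osc}
Let $\Phi\in L^\infty(\HH)+L^2(\HH)$ be of class $H^1$ on bounded sets. Suppose that $-\Delta\Phi+\mu^2\Phi=0$ in $\HH$ and $\partial_n\Phi=0$ on $S_2$. Then $\Im\Phi$ is real analytic on $S_2$, and it takes both signs there unless $\Phi\equiv0$.
\end{lem}

\begin{proof}
Even reflection extends $\Phi$ to a real analytic solution in $\mathbb R^2\setminus\overline{S_1}$. By interior estimates, $\Phi$ and $\nabla\Phi$ are bounded at distance at least $1/2$ from $S_1$. Let $\chi$ be a smooth function with bounded derivatives, equal to $0$ at distance less than $1/2$ from $S_1$ and to $1$ at distance more than $1$. Then $f=(-\Delta+\mu^2)(\chi\Phi)$ is bounded and supported in $\{y_1\leq1,\ |y_2|\leq1\}$. The symbol $|\xi|^2+\mu^2$ does not vanish, so $\chi\Phi$ is the only tempered solution with this right side. Thus, with the Macdonald function $K_0$,
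\[
G(x):=\Phi(3+x,0)=\frac1{2\pi}\int K_0\Big(\mu\sqrt{(3+x-y_1)^2+y_2^2}\Big)f(y)\,dy\qquad(x\geq0).
\]
Let now $x$ be complex with $\Re x,\Im x\geq0$, and put $z=3+x-y_1$. Then $|z|\geq2$, and the branch $z(1+y_2^2/z^2)^{1/2}$ differs from $z$ by at most $1/2$. Moreover
\[
\Re(\mu z)=(\Re z+\Im z)/\sqrt2\geq(|x|+3-y_1)/\sqrt2,
\]
and $|K_0(\zeta)|\leq Ce^{-\Re\zeta}$ for $\Re\zeta\geq1/2$. So $G$ extends holomorphically to the quadrant, continuously up to its boundary, and $G(x)=O(e^{-|x|/\sqrt2})$.

The function
\[
\Lambda(\lambda)=i\int_0^\infty e^{i\lambda x}G(ix)\,dx
\]
is therefore holomorphic for $\Im\lambda>-1/\sqrt2$ and bounded for $\Im\lambda\geq0$. It tends to zero as $\lambda\to+\infty$, by the Riemann--Lebesgue lemma. By Cauchy's theorem it equals $\int_0^\infty e^{\lambda x}G(x)dx$ near $\lambda=0$. Put $\Lambda^*(\lambda)=\overline{\Lambda(\overline\lambda)}$. Then $(\Lambda-\Lambda^*)/2i$ continues $\int_0^\infty e^{\lambda x}\Im G(x)\,dx$ holomorphically to the strip $|\Im\lambda|<1/\sqrt2$.

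Suppose that $\Im G$ does not change sign on $(0,\infty)$. Landau's theorem states that the Laplace transform of a function of one sign is singular at its abscissa of convergence, when this is finite; see Widder (1941), Chapter II, Section 5. Hence the last integral converges for all real $\lambda$ and tends to zero as $\lambda\to+\infty$. For $\lambda\geq0$ its modulus is at least $\int_0^\infty|\Im G|$, so $\Im G=0$ on $(0,\infty)$.

Then $\Lambda=\Lambda^*$, so $\Lambda$ extends to a bounded entire function, which must be zero. Consequently $G=0$. The analytic solution $\Phi$ has zero Cauchy data on $(3,\infty)\times\{0\}$, and so $\Phi\equiv0$.
\end{proof}

\begin{thm}\label{prof}
Let $s=\pm$, $\tau\geq0$ and $\beta\in[0,\infty]$.

a) There is a unique profile $\Phi_s$, and it belongs to $L^\infty(\HH)+L^2(\HH)$. For $\lambda>0$ and $y_0\in\partial\HH$,
\[
\int_\HH e^{-\lambda|y-y_0|}\big(|\Phi_s|^2+|\nabla\Phi_s|^2+y_2^2|\nabla^2\Phi_s|^2\big)\,dy\leq C_\lambda(1+\tau)^{2/3}.
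\]

b) For $t\geq0$ we have
\[
\|\Phi_s\|_{L^2(\HH\cap B_3(t,0))}\leq Ce^{-ct},\qquad \|F_s\|_{L^2(t,t+1)}\leq C\kappa\min(1,\beta)\,e^{-ct}.
\]

c) The map $(\tau,\beta)\mapsto F_s\in L^1(0,\infty)$ is continuous on $[0,\infty)\times[0,\infty]$.

d) If $\tau,\beta>0$, then $m_s(\tau,\beta)>0$. If $\tau>0$ and $\beta<\infty$, the functions $F_s$ corresponding to $(\tau,\beta)$ and to $(\tau,\infty)$ are different.
\end{thm}

\begin{proof}
(a) Uniqueness follows from Lemma \ref{stab}. The form
\[
\int_\HH(\nabla\Psi\cdot\nabla\overline\varphi-i\Psi\overline\varphi)+\beta\int_{S_1}\Psi\overline\varphi
\]
is coercive after multiplication by $e^{i\pi/4}$. Let $\chi(y_1)$ be smooth, equal to $1$ for $y_1\leq0$ and to $0$ for $y_1\geq1$. The function $\frac\beta{\beta+\mu}\chi(y_1)e^{-\mu y_2}$, with the fraction read as $1$ if $\beta=\infty$, solves the problem for $\tau=0$, $s=+$, up to errors in $L^2(\HH)$ and $L^2(S_2)$. The Lax--Milgram theorem corrects it, by an element of $H^1(\HH)$, to a solution $\Phi^0$. In particular $V^0=\Im\Phi^0|_{S_2}$ belongs to $L^2(S_2)$.

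For real $f\in L^2(S_2)$, let $\Psi_f\in H^1(\HH)$ solve $-\Delta\Psi+\mu^2\Psi=0$ with $\partial_n\Psi=f$ on $S_2$ and the homogeneous condition on $S_1$. The operator $\mathcal Kf=\Im\Psi_f|_{S_2}$ is bounded on $L^2(S_2)$. It is symmetric by Green's formula, and testing with $\overline{\Psi_f}$ gives $(\mathcal Kf,f)=\|\Psi_f\|^2_{L^2}\geq0$. For $\tau>0$, let $F$ minimize
\[
\frac1{2\tau}\|f\|^2+\frac12(\mathcal Kf,f)-s(V^0,f)\qquad\text{over }f\in L^2(S_2),\ f\geq0 .
\]
Then $F=\tau(sV^0-\mathcal KF)^+$, which says that $\Phi_s=s\Phi^0-\Psi_F$ is a profile.

The bounds for $\Phi_s$ and $\nabla\Phi_s$ follow by comparison with the zero solution in Lemma \ref{stab}, with $\delta=\min(\lambda,\delta_0)$. The bound for $y_2\nabla^2\Phi_s$ follows from these, used with $\lambda/2$, and from the interior $H^2$ estimate on discs of radius $\min(y_2,1)/4$.

(b) We compare with zero again, with $y_0=(t,0)$ and $\delta=\delta_0$. We may take $w_0=s\chi(y_1)$, and then $N\leq Ce^{-ct}$. If $\beta\leq1$ we may instead take $w_0=0$ and $h=s\beta\mathbf 1_{S_1}$, and then $N\leq C\beta e^{-ct}$.

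(c) Let $(\tau_\nu,\beta_\nu)\to(\tau,\beta)$. By (a), a subsequence of the profiles converges weakly in $H^1$ on bounded sets, and its traces converge in $L^2_{\rm loc}$. If $\beta<\infty$, we pass to the limit in the weak equations. If $\beta=\infty$, we do so for test functions vanishing on $S_1$. In that case the limit satisfies $w=s$ and $v=0$ on $S_1$, as we see by dividing the equations by $\beta_\nu$ when it is finite. The limit is thus $\Phi_s$, and (b) controls the tails in $L^1$.

(d) If $\tau>0$ and $F_s=0$, then $\partial_n\Phi_s=0$ and $\Im\Phi_s\leq0$ on $S_2$. Lemma \ref{osc} gives $\Phi_s=0$, which violates the condition on $S_1$ when $\beta>0$.

Suppose next that $(\tau,\beta)$ and $(\tau,\infty)$ give the same $F_s$. The difference of the two profiles has zero normal derivative on $S_2$. Its imaginary part vanishes on $\{F_s>0\}$, a set of positive measure, and hence on all of $S_2$ by analyticity. By Lemma \ref{osc} the profiles coincide. The common profile satisfies both $\Phi=s$ and $\partial_n\Phi=0$ on $S_1$, so it equals $s\cosh(\mu y_2)$. This contradicts (a).
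\end{proof}

\section{\large Estimations of the Concentrated Flux}

In this section $\beta=\infty$, and all constants are independent of $\tau$. We write $\Phi_s=w+iv$, $V(x)=v(x,0)$ for $x>0$, and $F=F_s=\tau V^+$.

\subsection{An Integral Equation and a Conservation Law}

\begin{lem}\label{moment}
We have $\displaystyle\int_0^\infty F(t)\min(1,\sqrt t)\,dt\leq C$.
\end{lem}

\begin{proof}
Let $\chi\geq0$ be smooth, equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Put
\[
\varphi_0=\chi(|y|)\Re\sqrt{y_1+iy_2},\qquad \varphi_\nu=\chi\big(4|y-(\nu+\tfrac12,0)|\big)\quad(\nu=2,3,\dots).
\]
These nonnegative $H^1$ functions vanish on $S_1$, have zero normal derivative on $S_2$, and have uniformly bounded Laplacians. The equation for $w$ and Green's formula give
\[
\int_{S_2}F\varphi_0=\int_\HH\big((w-s)\Delta\varphi_0-v\varphi_0\big),\qquad \int_{S_2}F\varphi_\nu=\int_\HH(w\Delta\varphi_\nu-v\varphi_\nu).
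\]
By the first bound in Theorem \ref{prof}(b), $\int_0^2F\sqrt t\,dt\leq C$ and $\int_\nu^{\nu+1}F\,dt\leq Ce^{-c\nu}$.
\end{proof}

For $x,t>0$ we define
\[
\ell(x)=\frac{e^{-\mu x}}{\sqrt{\pi x}},\qquad \eta(x)=\frac{\Im e^{-\mu x}}x,\qquad K(x,t)=\frac1\pi\int_0^{2\sqrt{xt}}\eta\Big(\sqrt{\sigma^2+(x-t)^2}\Big)\,d\sigma .
\]
The function $\eta$ is smooth on $[0,\infty)$, and $|\eta(x)|+|\eta'(x)|\leq Ce^{-x/2}$.

\begin{lem}
For $x>0$,
\begin{equation}\label{inteq}
V(x)=-s\Im\Big(\sqrt\mu\int_0^x\ell(t)\,dt\Big)-\int_0^\infty K(x,t)F(t)\,dt ,
\end{equation}
and the first term on the right is $sV^0(x)$.
\end{lem}

\begin{proof}
Extend $\ell$ and $f\in L^2(0,\infty)$ by zero, and put $\check\ell(x)=\ell(-x)$. The Fourier transforms of $\ell$ and $\check\ell$ are $(\mu+i\xi)^{-1/2}$ and $(\mu-i\xi)^{-1/2}$. The function
\[
\phi=\ell*\big(\mathbf 1_{(0,\infty)}(\check\ell*f)\big)
\]
belongs to $H^{1/2}(\mathbb R)$ and vanishes for $x<0$. Its extension with Fourier transform $\widehat\phi(\xi)e^{-y_2\sqrt{\mu^2+\xi^2}}$ is an $H^1$ solution of $-\Delta\Psi+\mu^2\Psi=0$. Since $\sqrt{\mu^2+\xi^2}=(\mu+i\xi)^{1/2}(\mu-i\xi)^{1/2}$, its normal derivative is
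\[
f-(\mu-\partial_x)\Big(\check\ell*\big(\mathbf 1_{(-\infty,0)}(\check\ell*f)\big)\Big).
\]
The last term is supported in $(-\infty,0]$, so the extension is $\Psi_f$. Thus
\[
\Psi_f(x,0)=\int_0^\infty T(x,t)f(t)\,dt,\qquad T(x,t)=\int_0^{\min(x,t)}\ell(x-a)\ell(t-a)\,da .
\]
The substitution $\sigma=2\sqrt{(x-a)(t-a)}$, for which $x+t-2a=\sqrt{\sigma^2+(x-t)^2}$, shows that $\Im T=K$.

The function $\mu^{-1}(e^{-\mu y_2}-\Phi^0)$ vanishes on $S_1$ and has normal derivative $1$ on $S_2$. By Lemma \ref{stab} with $\tau=0$, it is the local $H^1$ limit of $\Psi_f$ for $f=\mathbf 1_{(0,R)}$, $R\to\infty$. As $\int_0^\infty\ell=\mu^{-1/2}$, its trace is $\mu^{-1/2}\int_0^x\ell$. Hence $\Phi^0(x,0)=1-\sqrt\mu\int_0^x\ell$, and (\ref{inteq}) is the imaginary part of $\Phi_s=s\Phi^0-\Psi_F$.
\end{proof}

The behavior of the profile at the origin is governed by the numbers
\[
Z=s\sqrt\mu+\int_0^\infty F(t)\ell(t)\,dt,\qquad k=-\Im Z .
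\]

\begin{lem}\label{law}
a) For $0<x\leq1$ we have $\big|V(x)-2k\sqrt{x/\pi}\big|\leq Cx^{3/2}$.

b) For every $\tau\geq0$ we have $k\Re Z=2^{-3/2}$, and both $k$ and $\Re Z$ have the sign $s$.
\end{lem}

\begin{proof}
The kernel $K$ is symmetric and bounded, and $|K(x,t)|\leq C\sqrt{xt}\,e^{-|x-t|/2}$. Since $F\in L^1$, (\ref{inteq}) shows that $V$ is continuous, that $|V|\leq C(1+m_s)$, and that $V$ tends to zero at $0$ and at $\infty$. In particular $F$ is bounded and $Z$ is well defined.

(a) In the integral defining $K$, the argument of $\eta$ lies between $|x-t|$ and $x+t$, so it differs from $t$ by at most $x$. Also $\frac2\pi\sqrt{xt}\,\eta(t)=2\sqrt{x/\pi}\,\Im\ell(t)$. For $x\leq1$ it follows that
\[
\big|K(x,t)-2\sqrt{x/\pi}\,\Im\ell(t)\big|\leq Cx^{3/2}\sqrt t\,e^{-t/2}.
\]
We insert this and $\int_0^x\ell=2\sqrt{x/\pi}+O(x^{3/2})$ in (\ref{inteq}), and use Lemma \ref{moment}.

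(b) Differentiation of the formula for $K$ gives
\[
|\partial_xK(x,t)|\leq C(1+x^{-1/2}),\qquad (\partial_x+\partial_t)K(x,t)=\frac{(x+t)\,\eta(x+t)}{\pi\sqrt{xt}}=\Im\big(\ell(x)\ell(t)\big).
\]
Thus we may differentiate (\ref{inteq}), and the integrals below converge absolutely. The function $FV'$ is the derivative of $\frac\tau2(V^+)^2$, so its integral is zero. With $Y=\int_0^\infty F\ell$, the symmetry of $K$ yields
\[
0=-\int_0^\infty FV'=\Im(s\sqrt\mu\,Y)+\frac12\iint F(x)F(t)(\partial_x+\partial_t)K\,dx\,dt=\Im\Big(s\sqrt\mu\,Y+\frac{Y^2}2\Big).
\]
Therefore $\Im Z^2=\Im\mu=-1/\sqrt2$, which is the stated identity. In particular $\Re Z$ never vanishes.

By Theorem \ref{prof}(c), $F$ depends continuously on $\tau$ in $L^1$, and it is uniformly bounded for bounded $\tau$. As $\ell\in L^1$, the number $Z$ is continuous in $\tau$. At $\tau=0$ we have $\Re Z=s\cos(\pi/8)$, and this fixes the signs.
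\end{proof}

\subsection{The Exact Order of the Masses}

\begin{thm}\label{mass}
For $\tau>0$,
\[
m_+(\tau,\infty)\asymp\min(\tau,\tau^{1/6}),\qquad m_-(\tau,\infty)\asymp\min(\tau,1).
\]
\end{thm}

\begin{proof}
By Lemma \ref{osc}, $sV^0\geq c$ on some interval $I$. Since $K$ is bounded, (\ref{inteq}) gives $m_s\geq\tau|I|(c-Cm_s)$, and so $m_s\geq c\min(\tau,1)$. For $\tau\leq1$ the upper bounds follow from Theorem \ref{prof}(b).

Let $\tau\geq1$ and $B=\int_0^1F(t)(\pi t)^{-1/2}dt$. We have
\[
\big|\ell(t)-(\pi t)^{-1/2}\mathbf 1_{(0,1)}(t)\big|\leq C\min(1,\sqrt t).
\]
Lemma \ref{moment} then gives $|k|\leq C$ and $|\Re Z-B|\leq C$.

If $s=-$, then $\Re Z<0$, so $B\leq C$. With Lemma \ref{moment} this proves $m_-\leq C$.

If $s=+$, then $0<k\leq C$. By Lemma \ref{law}(a), $V(x)\geq k\sqrt x$ on an interval $(0,ck)\subset(0,1)$. Lemma \ref{moment} gives $\tau k^3\leq C$. Using Lemma \ref{law}(a) again, we obtain
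\begin{equation}\label{Fsmall}
k\leq C\tau^{-1/3},\qquad F(x)\leq C\tau^{2/3}\sqrt x\quad\text{for }0<x\leq\tau^{-1/3}.
\end{equation}
Splitting the integral at $\tau^{-1/3}$, we find
\[
m_+\leq C\tau^{2/3}\tau^{-1/2}+\tau^{1/6}\int_0^\infty F(t)\min(1,\sqrt t)\,dt\leq C\tau^{1/6}.
\]
For the lower bound, Lemma \ref{law}(b) and (\ref{Fsmall}) give $\Re Z\geq c\tau^{1/3}$. Hence $B\geq c_1\tau^{1/3}$ for large $\tau$, with some $c_1>0$. Splitting $B$ at $\lambda\tau^{-1/3}$, where $0<\lambda<1$, we get
\[
c_1\tau^{1/3}\leq C\lambda\tau^{1/3}+\lambda^{-1/2}\tau^{1/6}m_+ .
\]
A fixed small $\lambda$ gives $m_+\geq c\tau^{1/6}$ for large $\tau$. The remaining values are covered by $m_+\geq c\min(\tau,1)$.
\end{proof}

\section{\large Convergence and Blow-up when $M_1\rightarrow0$}

\begin{thm}\label{main}
Under the smoothness assumptions of Section 1, there exist $\varepsilon_0>0$ and $C$ such that, for $\varepsilon=M_1^{1/4}\leq\varepsilon_0$, all $M_2>0$ and all $\alpha\in(0,\infty]$, the function (\ref{qstar}) satisfies
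\begin{equation}\label{L1}
\|q_\alpha-q_\alpha^*\|_{L^1(\Gamma_2)}\leq C\omega\,\varepsilon\log(1/\varepsilon).
\end{equation}
Moreover, for each Lipschitz function $\varphi$ on $\Gamma$,
\begin{equation}\label{weak}
\Big|\int_{\Gamma_2}(q_\alpha-\theta q_d^+)\varphi\,d\gamma-\int_\Sigma(m_+d^++m_-d^-)\varphi\,d\mathcal H^{n-2}\Big|\leq C_\varphi\,\omega\,\varepsilon\log(1/\varepsilon),
\end{equation}
where $m_\pm=m_\pm(\tau,\beta)$ and $d\gamma$ is the surface measure.
\end{thm}

\begin{proof}
We work in $D=\Omega/\varepsilon$ with $\delta=\delta_0$, and we estimate
\[
R(y)=\varepsilon(q_\alpha-q_\alpha^*)(\varepsilon y)
\]
near each point $y_0\in S_2$. The letter $t$ now denotes the rescaled signed distance, extended to be constant along the normals to $\partial D$.

Let $L=L_0\log(1/\varepsilon)$, where $L_0\geq8/\delta_0$ is a large constant; $\varepsilon_0$ is chosen after $L_0$. Let $\chi=\chi_0(\rho/L)$, where $0\leq\chi_0\leq1$ is smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. By (\ref{rho}), $\partial_n\chi=0$ and $\chi=1$ on $B_1(y_0)$. The functions $1-\chi$, $\nabla\chi$ and $\Delta\chi$ are bounded and supported in $E=\{\rho\geq L\}$. On $E$ we have $\psi\leq\varepsilon^4\psi^{1/2}$, so
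\begin{equation}\label{E}
\|\mathbf 1_E\|_\psi+|\mathbf 1_E|_\psi\leq C\varepsilon^2 .
\end{equation}
On the support of $\chi$ we have $|\nabla r|=1$ and $|\Delta r|\leq C\varepsilon$.

\textbf{Step 1.} Suppose that $\{\rho\leq2L\}$ does not meet $\overline{S_1}$. Put $q_0=q_d(\varepsilon y_0)$ and
\[
w''+iv''=\varepsilon\chi\,(q_0-\theta q_0^+)\,\mu^{-1}e^{-\mu r}.
\]
On $S_2$ we have
\[
\partial_nv''=0,\qquad \partial_nw''=\varepsilon\chi(q_0-\theta q_0^+),\qquad v''=\varepsilon\chi(q_0-\theta q_0^+)/\sqrt2 .
\]
Since $\tau(1-\theta)=\sqrt2\,\theta$, it follows that $\tau(v'')^+=\varepsilon\chi\theta q_0^+$. So this pair solves (\ref{sys}) with $h=\varepsilon\chi q_0$, $w_0=\chi\,d(\varepsilon y)$, and right sides $f_1,f_2$ bounded by $C(\varepsilon^2+\mathbf 1_E)$.

These data differ from (\ref{data}) by at most $C(\varepsilon^2\rho+\mathbf 1_E)$, and so do the gradients of the two functions $w_0$. By (\ref{E}), $N\leq C\varepsilon^2$. Lemma \ref{stab} gives
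\[
\|\varepsilon q_\alpha(\varepsilon\,\cdot)-\varepsilon\theta q_0^+\|_{L^2(S_2\cap B_1(y_0))}\leq C\kappa\varepsilon^2 .
\]
On this set $|q_d(\varepsilon y)-q_0|\leq C\varepsilon$, and $t\geq cL$ wherever the second term of (\ref{qstar}) is present. By Theorem \ref{prof}(b), that term contributes at most $C\kappa e^{-cL}$ to the norm of $R$. This is at most $C\kappa\varepsilon^2$ if $L_0$ is large. As $\theta,\kappa\leq\omega$, we obtain
\begin{equation}\label{far}
\|R\|_{L^2(S_2\cap B_1(y_0))}\leq C\omega\varepsilon^2 .
\end{equation}

\textbf{Step 2.} Suppose that $\{\rho\leq2L\}$ meets $\overline{S_1}$. Then $y_0$ and the support of $\chi$ lie within distance $CL$ of $\Sigma/\varepsilon$. There we have coordinates $(t,r,\zeta)$ with $\zeta\in\Sigma/\varepsilon$, and
\[
\nabla t\cdot\nabla r=0,\qquad \big||\nabla t|^2-1\big|\leq C\varepsilon r,\qquad |\Delta t|\leq C\varepsilon .
\]
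Put $d_0=d(\varepsilon y_0)$, and let $s$ be its sign (either sign if $d_0=0$). For $U=\Phi_s(t,r)$ the chain rule gives
\[
(\Delta-\mu^2)U=(|\nabla t|^2-1)\,\partial_1^2\Phi_s+\Delta t\;\partial_1\Phi_s+\Delta r\;\partial_2\Phi_s .
\]
Consequently
\[
|(\Delta-\mu^2)(\chi U)|\leq C\varepsilon\big(r|\nabla^2\Phi_s|+|\nabla\Phi_s|\big)+C\mathbf 1_E\big(|\Phi_s|+|\nabla\Phi_s|\big).
\]
The Jacobian $\mathcal J$ of the coordinates is bounded above and below, and $\rho\geq c(|t-t(y_0)|+r+|\zeta-\zeta(y_0)|)$. We integrate first in $\zeta$, use $\psi\leq\varepsilon^4\psi^{1/2}$ on $E$, and apply Theorem \ref{prof}(a). The result is
\begin{equation}\label{res}
\|(\Delta-\mu^2)(\chi U)\|_\psi\leq C\varepsilon(1+\tau)^{1/3}.
\end{equation}

Since $\partial_n=-\partial_r$, the function $U$ inherits the boundary conditions of $\Phi_s$. To check this in the weak sense, apply Green's formula in $\{r>a\}$ with a test function $\varphi$, and let $a\to0$. The limit of the boundary term is given, for almost every $\zeta$, by the weak equations of $\Phi_s$ tested with $(\varphi\mathcal J)(\cdot,\cdot,\zeta)$.

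We have $\partial_n\chi=0$ and $\chi\geq0$, and the nonlinearity is positively homogeneous. Therefore $w''+iv''=|d_0|\chi U$ solves (\ref{sys}) with $h=0$, $w_0=\chi d_0$, and right sides controlled by (\ref{res}). The function $d(\varepsilon y)-\chi d_0$ and its gradient are bounded by $C(\varepsilon\rho+\mathbf 1_E)$. Comparison with (\ref{data}) thus gives $N\leq C\varepsilon(1+\tau)^{1/3}$, and by Lemma \ref{stab}
\[
\big\|\varepsilon q_\alpha(\varepsilon\,\cdot)-|d_0|F_s(t)\big\|_{L^2(S_2\cap B_1(y_0))}\leq C\omega\varepsilon .
\]
On this set $|d^\pm(\varepsilon y)-d_0^\pm|\leq C\varepsilon$, and the $L^2$ norms of $F_\pm(t)$ are at most $C\kappa$. The first term of (\ref{qstar}) contributes at most $C\theta\varepsilon$. Hence
\begin{equation}\label{near}
\|R\|_{L^2(S_2\cap B_1(y_0))}\leq C\omega\varepsilon .
\end{equation}

\textbf{Step 3.} Cover $S_2$ by the unit balls centered at the points of a maximal $1$-separated subset of $S_2$. There are at most $C\varepsilon^{1-n}$ balls, and at most $CL\varepsilon^{2-n}$ of them fall under Step 2. From (\ref{far}) and (\ref{near}),
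\[
\|q_\alpha-q_\alpha^*\|_{L^1(\Gamma_2)}=\varepsilon^{n-2}\int_{S_2}|R|\leq C\omega\varepsilon(1+L),
\]
which is (\ref{L1}).

In the unscaled tubular coordinates, $d\gamma=(1+O(t))\,dt\,d\mathcal H^{n-2}$, and $\varphi d^\pm$ is Lipschitz. Theorem \ref{prof}(b) gives $\int_0^\infty xF_\pm(x)\,dx\leq C\kappa$. So the integral of $\varphi$ against the second term of (\ref{qstar}) differs by $O(\kappa\varepsilon)$ from the integral over $\Sigma$ in (\ref{weak}). This proves (\ref{weak}).
\end{proof}

In the first two corollaries, $M_2$ and $\alpha$ may vary with $M_1$.

\begin{cor}\label{crit}
Let $M_1\to0$, with $\tau\to\tau_0\in[0,\infty)$ and $\beta\to\beta_0\in[0,\infty]$. Put $\theta_0=\tau_0/(\tau_0+\sqrt2)$.

i) In the sense of weak-$*$ convergence of measures on $\overline{\Gamma_2}$,
\[
q_\alpha\,d\gamma\ \rightharpoonup\ \theta_0\,q_d^+\,d\gamma+\Big(m_+(\tau_0,\beta_0)(b-z_d)^++m_-(\tau_0,\beta_0)(b-z_d)^-\Big)\,d\mathcal H^{n-2}\big|_\Sigma .
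\]
Both coefficients $m_\pm$ are positive if $\tau_0,\beta_0>0$, and both are zero otherwise.

ii) The distributed control supplies the rest of the flux of the target. That is, if $\varphi\in C^2(\overline\Omega)$ vanishes near $\overline{\Gamma_1}$ and $\partial_n\varphi=0$ on $\Gamma$, then
\[
\int_\Omega g_\alpha\varphi\,dx\to-\int_\Omega\varphi\,\Delta z_d\,dx-\int_{\Gamma_2}(q_d-\theta_0q_d^+)\varphi\,d\gamma .
\]
\end{cor}

\begin{proof}
By (\ref{weak}) with $\varphi=1$, the nonnegative measures $q_\alpha d\gamma$ have bounded mass. Then (i) follows from (\ref{weak}) and Theorem \ref{prof}(b)--(d).

For (ii), the state equation gives
\[
\int_\Omega(g_\alpha+\Delta z_d)\varphi\,dx=\int_{\Gamma_2}(q_\alpha-q_d)\varphi\,d\gamma-\int_\Omega(u_\alpha-z_d)\Delta\varphi\,dx .
\]
In (\ref{data}) we may replace $w_0$ by $d(\varepsilon y)(1-r)^+$. We compare with zero in Lemma \ref{stab}, with $\delta=0$. Then $N^2\leq C\varepsilon^{1-n}$, so $\|u_\alpha-z_d\|^2_{L^2(\Omega)}\leq C\varepsilon$. The last integral therefore tends to zero, and (i) applies to the one before it.
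\end{proof}

\begin{cor}
Let $M_1\to0$ with $\tau\to\tau_0\in(0,\infty)$, and suppose that $b\neq z_d$ at some point of $\Sigma$. Then
\[
\|q_\alpha-q_\infty\|_{L^1(\Gamma_2)}\to0\quad\text{if and only if}\quad\alpha M_1^{1/4}\to\infty .
\]
\end{cor}

\begin{proof}
Take a subsequence along which $\beta\to\beta_0\in[0,\infty]$. We use (\ref{L1}) for $\alpha$ and for $\infty$, and integrate in tubular coordinates as in Step 3. Since $d^+d^-=0$, Theorem \ref{prof}(c) gives
\[
\|q_\alpha-q_\infty\|_{L^1(\Gamma_2)}\to\sum_{s=\pm}\big\|F_s(\cdot\,;\tau_0,\beta_0)-F_s(\cdot\,;\tau_0,\infty)\big\|_{L^1(0,\infty)}\int_\Sigma d^s\,d\mathcal H^{n-2}.
\]
By Theorem \ref{prof}(d), this limit is zero exactly when $\beta_0=\infty$.
\end{proof}

\begin{cor}
Let $M_1=M_2=M\to0$.

i) For each fixed $\alpha<\infty$ we have $\|q_\alpha-q_d^+\|_{L^1(\Gamma_2)}\leq C_\alpha M^{1/24}\log(1/M)$.

ii) If $b>z_d$ at some point of $\Sigma$, then
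\[
\int_{\Gamma_2}q_\infty\,d\gamma\asymp M^{-1/24},\qquad \frac{q_\infty\,d\gamma}{\int_{\Gamma_2}q_\infty\,d\gamma}\ \rightharpoonup\ \frac{(b-z_d)^+\,d\mathcal H^{n-2}|_\Sigma}{\int_\Sigma(b-z_d)^+\,d\mathcal H^{n-2}} .
\]

iii) If $b\leq z_d$ on $\Sigma$, then $q_\infty$ stays bounded in $L^1(\Gamma_2)$. It converges to $q_d^+$ in $L^1(\Gamma_2)$ if and only if $b=z_d$ on $\Sigma$.
\end{cor}

\begin{proof}
Here $\tau=1/\varepsilon$. So $1-\theta\leq C\varepsilon$ and $\kappa\leq\varepsilon^{-1/2}$, and the errors in Theorem \ref{main} are $O(\varepsilon^{1/6}\log(1/\varepsilon))$, where $\varepsilon^{1/6}=M^{1/24}$. The second term of (\ref{qstar}) is nonnegative, so (\ref{L1}) and Step 3 give
\[
\|q_\alpha-q_d^+\|_{L^1(\Gamma_2)}=\int_\Sigma(m_+d^++m_-d^-)\,d\mathcal H^{n-2}+O\big(M^{1/24}\log(1/M)\big).
\]
For fixed finite $\alpha$, Theorem \ref{prof}(b) gives $m_\pm\leq C\kappa\beta\leq C\alpha\varepsilon^{1/2}$, and (i) follows. For $\alpha=\infty$, Theorem \ref{mass} gives $m_+\asymp M^{-1/24}$ and $m_-\asymp1$. The last formula and (\ref{weak}) then prove (ii) and (iii).
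\end{proof}

\begin{rem}
If $b>z_d$ somewhere on $\Sigma$, the same argument gives $\int_{\Gamma_2}q_\infty\,d\gamma\asymp M_1^{1/8}M_2^{-1/6}$ whenever $M_1\to0$, $\tau\geq1$ and $\tau^{2/3}\varepsilon\log(1/\varepsilon)\to0$. For smaller $M_2$ the error in (\ref{L1}) is no longer negligible, and we do not determine the behavior of the flux. We do not claim that the error bound (\ref{L1}) is optimal.
\end{rem}

\end{document}
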